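# Structured Planning for Bayesian Persuasion: Likelihood Ratio Order Makes Far-sighted Signaling Tractable, Stochastic Dominance Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lead vehicle that observes the traffic ahead can steer a connected vehicle by choosing what to disclose. If the connected vehicle is far-sighted, the best Markovian signaling strategy is NP-hard to approximate in general. Paul and Aprem proposed to overcome this barrier with monotone and supermodular structure. We show that whether this works depends on the stochastic order imposed on the transitions. Our contributions are: (i) an approximation scheme for arbitrary rewards and priors when the transitions are ordered by monotone likelihood ratio (MLR) and are either tail sum supermodular or overlapping across actions, with running time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input for a fixed number of actions and mixing time; (ii) a proof that under first-order dominance, with all of Paul and Aprem's assumptions and only two lanes, approximation within an absolute constant is NP-hard; (iii) a decomposition of MLR kernels whose width does not depend on the number of states; and (iv) an efficient learner for unknown models with simulator access.

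## I. Introduction

In interactive driving, a lead vehicle (the principal) knows the traffic conditions and recommends a lane. A connected vehicle (the agent) follows the recommendation only when this serves its own long-run interest. This is Bayesian persuasion [2] inside a Markov decision process. A Markovian signaling strategy is attractive here because it needs no record of the driver's past and makes no threats.

Such strategies are difficult to optimize. Information disclosed in one state changes the agent's value there, and so changes its incentives in every state that leads there. Gan et al. [3] proved that this coupling makes the problem NP-hard to approximate.

Paul and Aprem [1] observed that driving models are ordered: higher speeds and lighter traffic favour faster lanes. They gave conditions for supermodular Q functions and built learning algorithms on them, but did not bound the distance from the optimum. This leaves the central question open. *Does order structure make near-optimal persuasion of a far-sighted agent computationally feasible?*

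We answer it as follows.

1. **Approximation scheme under MLR transitions.** Theorem 1 strengthens first-order dominance in [1] to the MLR order. A near-optimal, nearly persuasive Markovian strategy can then be computed in polynomial time for each fixed accuracy. No structure on rewards or priors is needed.
2. **Hardness under first-order dominance.** Theorem 2 shows that the assumptions of [1] admit no approximation scheme unless P = NP. It also shows that Theorem 1 cannot be made fully polynomial, and that some slack in persuasiveness is necessary.
3. **Decomposition of MLR kernels.** Theorem 3 shows that, after a small perturbation, the states can be visited in an order in which boundedly many continuation values matter at any time.
4. **Structured learning.** Corollary 1 gives a polynomial-time learner when rewards, priors and transitions are unknown.

*We know of no earlier approximation scheme for Markovian signaling to a far-sighted agent under order assumptions.*

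## II. Related Work

*a) Markovian persuasion.* The problem is tractable for a myopic agent [3], and can then be learned online [6]. For a far-sighted agent it is inapproximable even with two external states and fixed discounting [3, Theorem 2]. In finite horizon, hardness survives a constant relaxation of persuasiveness [4, Theorem 2]. Neither result addresses ordered models. Sun and Nayyar [7] study Markovian recommendations by a designer who has no private information.

*b) History-dependent persuasion.* The known efficient algorithms for far-sighted agents enlarge the strategy class, using threats [3] or promised continuation values [4], [5]. We keep the Markovian class of [1], [3].

*c) Structural results.* Supermodularity and total positivity are classical tools for proving that optimal policies are monotone [8]–[11]. An MLR kernel is the same as a totally positive kernel of order two. We use this property to decompose the model, and do not require the optimal strategy or the value functions to be monotone.

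*d) Techniques.* We adapt Baker's deletion of layers [12]. The layering of a monotone map is close to Heath and Rosenberg's description of one-queue graphs [13]. Our gridded continuation values resemble the promises of [4], and we derandomize by conditional expectations [14]. Lemma 3 uses a Markov inequality argument familiar from work on approximately best-responding agents [15].

**Outline.** Section III formulates the problem and Section IV states the theorems. Section V gives the algorithm, Section VI discusses driving models, and Section VII concludes. The remaining proofs are in the Appendix.

## III. Problem Formulation

### A. System Model

The model has the following components.

- **States** $s\in\mathcal S=\{1,\dots,n\}$, seen by both parties.
- **External states** $\theta\sim\mu_s$ in a finite set $\Theta$, drawn afresh at each step and seen only by the principal.
- **Actions** $a\in\mathcal A=\{1,\dots,k\}$, with $k\ge2$.
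- **Signals** $g\in\mathcal A$, sent with probability $\pi_{s,\theta}(g)$. As in [1], [3], signals are action recommendations.
- **Rewards** $R_A(s,\theta,a)$ and $R_P(s,\theta,a)$ in $[0,1]$, for the agent and the principal.
- **Transitions** $P_a(s)=(1-\gamma)\beta+\gamma K_a(s)$. Here $K_a(s)$ is row $s$ of a stochastic matrix $K_a$, $\beta$ is a distribution on $\mathcal S$, and $0<\gamma\le1$.

Both parties maximize average reward. The case $\gamma=1$ is the model of [1]. If $\gamma<1$, a trip ends with probability $1-\gamma$ at each step and a new one starts from $\beta$. Average reward then equals normalized discounted reward from $\beta$, which is the model of [3] with a common discount factor.

Write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, and write $pf$ for the expectation of $f$ under $p$. Throughout, we assume a quantitative form of ergodicity.

**(C)** For every stationary randomized choice of actions $x$, with transition matrix $P_x$, any two rows of $P_x^\tau$ are within total variation $1/2$.

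If $\gamma<1$, then (C) holds with $\tau=\lceil1/(1-\gamma)\rceil$.

### B. The agent's average reward

A *response* is a map $\rho:\mathcal S\times\mathcal A\to\mathcal A$. For $i\in\{A,P\}$, let $\tilde R_i(\pi,\rho)$ be the average reward under $\rho$. Let $\tilde R_i(\pi)$ be the average reward under obedience, that is, under $\rho(s,g)=g$. The agent's optimal average reward $R_A^*(\pi)$ satisfies

$$R_A^*(\pi)+h(s)=\sum_g\Pr(g\mid s)\max_aQ_A(s,g,a),\qquad Q_A(s,g,a)=\mathbb E[R_A(s,\theta,a)\mid s,g]+P_a(s)h. \tag{1}$$

By (C), the agent's problem is unichain. Hence $h$ exists, is unique up to a constant, and is computable by linear programming, and greedy responses are optimal [8, Chapter 8].

### C. Persuasive signaling

A strategy $\pi$ has *margin* $\varrho$ if

$$Q_A(s,g,g)\ge Q_A(s,g,a)+\varrho$$

for every state $s$, every signal $g$ sent there with positive probability, and every $a\ne g$. It is *persuasive* if it has margin $0$, and *$\varepsilon$-persuasive* if it has margin $-\varepsilon$.

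Let $\mathrm{OPT}_\varrho$ be the supremum of $\tilde R_P(\pi)$ over strategies with margin $\varrho$, or $-\infty$ if there are none. The principal's optimum is $\mathrm{OPT}=\mathrm{OPT}_0$.

## IV. Structural Results

### A. Assumptions

The model assumptions of [1] are as follows. The orders $\le_s$ and $\le_r$ are defined in Appendix A.

- **(A1), (B1)** $R_P$ is nondecreasing in $s,\theta,a$, and $R_A$ is nondecreasing in $s,\theta$.
- **(A2), (B2)** Both rewards are supermodular in $(s,a)$ and in $(\theta,a)$.
- **(A3)** $\mu_s\le_r\mu_{s'}$ for $s<s'$.
- **(A4)** $K_a(s)\le_sK_a(s')$ for $s<s'$ and every $a$.
- **(A5)** $\sum_{t'\ge t}\big(K_{a+1}(s,t')-K_a(s,t')\big)$ is nondecreasing in $s$ for all $a,t$.

Conditions (A4) and (A5) hold for $K$ exactly when they hold for $P$. Assumption (A6) of [1] concerns the agent's policy, and obedience satisfies it.

We introduce a strengthening of (A4) and an alternative to (A5).

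- **(A4′)** $K_a(s)\le_rK_a(s')$ for $s<s'$ and every $a$.
- **(A5′)** For some $c>0$, $\mathrm{TV}(K_a(s),K_{a'}(s))\le1-c$ for all $s,a,a'$.

An *MLR model* is one that satisfies (A4′) and at least one of (A5) and (A5′). When (A5) is used, set $c=1$ in the bounds below.

### B. Tractability under the likelihood ratio order

**Theorem 1.** *Fix $k$, $\tau$ and $c$. Given an MLR model of bit length $N$ and $\varepsilon\in(0,1)$, a deterministic algorithm running in time $2^{\mathrm{poly}(1/\varepsilon)}N^{O(1)}$ finds*

*(a) an $\varepsilon$-persuasive strategy $\pi$ with $\tilde R_P(\pi)\ge\mathrm{OPT}-\varepsilon$, and*

*(b) an exactly persuasive strategy $\pi'$ with $\tilde R_P(\pi')\ge\mathrm{OPT}_\varepsilon-\varepsilon$.*

*The exponent of $N$ is an absolute constant.*

### C. Hardness under first-order dominance

**Theorem 2.** *Consider models with two actions, two equally likely external states and $\gamma=1/2$ (so $\tau=1$), which satisfy both (A5) and (A5′) with $c=1/2$. There are absolute constants $\varepsilon_0,C>0$ for which the following tasks are NP-hard.*

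*(a) Under (A1)–(A4), (B1) and (B2), find an $\varepsilon_0$-persuasive strategy of value at least $\mathrm{OPT}-\varepsilon_0$.*

*(b) Under these assumptions and (A4′), do the same with $n^{-C}$ in place of $\varepsilon_0$.*

*(c) Under (A4′) with general rewards, find an exactly persuasive strategy of value at least $\mathrm{OPT}-\varepsilon_0$.*

Thus replacing $\le_r$ by $\le_s$, with nothing else changed, destroys the approximation scheme. The reason is that first-order dominance constrains only tail sums. Distributions with disjoint but interleaved supports have nearly equal tail sums, so an arbitrary graph can be hidden in a monotone kernel. MLR-ordered distributions with close tail sums are close in total variation.

### D. Decomposition of MLR kernels

A *decomposition* consists of three objects.

- For each action $a$, a partition of $\mathcal S$ into intervals, called *cells*. The $a$-cell containing $s$ is $C_a(s)$. Cells of different actions count as different objects.
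- For each cell $C$, a vector $p_C\ge0$ on $\mathcal S$ of total mass at most one.
- An order in which to visit the states, one per step.

State $t$ *touches* $C$ if $t\in C$ or $p_C(t)>0$. A cell is *active* from the first step at which it is touched through the last.

**Theorem 3.** *Take an MLR model, a distribution $\nu$ on $\mathcal S$, and $\eta\le c/6$ with $1/\eta$ an integer. Let $\hat K_a$ be any stochastic matrices with $\mathrm{TV}(\hat K_a(s),K_a(s))\le\eta$ for all $s,a$. From $\hat K$ and $\nu$ one can compute in polynomial time a decomposition such that:*

1. *$\mathrm{TV}(K_a(s),K_a(s_C))\le5\eta$, where $s_C$ is the least state of $C=C_a(s)$;*
2. *$\sum_a\sum_s\nu(s)\,\|K_a(s)-p_{C_a(s)}\|_1\le17k\eta$;*
3. *at every step at most $W=O(k\eta^{-2}\log(1/\eta))$ cells are active.*

The total number of cells can be of order $n$, as it is for the identity kernel. The visiting order is generally not $1,\dots,n$, because a kernel may move states a long distance.

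## V. Structured Planning and Learning

### A. Plans

Fix a margin $\varrho\in[0,1]$ and an accuracy $\zeta\in(0,1)$. For a sufficiently large absolute constant $C_0$, set

$$B=2\tau,\qquad H=\tau\Big\lceil\log_2\frac{8B}{\zeta}\Big\rceil,\qquad\Lambda=\Big\lceil\frac{C_0k^{H+1}B}{c\,\zeta}\Big\rceil,\qquad\eta=\Lambda^{-2}.$$

The algorithm needs only $\gamma$ and an *$\eta$-accurate description* of the model. This means distributions $\hat\beta,\hat\mu_s,\hat K_a(s)$ within total variation $\eta$ of the true ones, and rewards $\hat R_i\in[0,1]$ within $\eta$ of the true ones. For Theorem 1 the description is exact.

Let $\nu$ be the law of the state after $H$ steps from state 1 in the described model, under uniformly random actions. Take the decomposition of Theorem 3 for this $\nu$.

A *plan* assigns multiples of $\eta B$ to the following variables, for $i\in\{A,P\}$:

- an *offset* $o_i\in[-B,B]$;
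- a *label* $Y_i(s)\in[0,B]$ for each state, standing for its relative value;
- a *forecast* $y_{C,i}\in[0,B]$ for each cell, standing for the expected next label.

Put $q_i(s,\theta,a)=\hat R_i(s,\theta,a)+\gamma y_{C_a(s),i}$. We require the labels at every state $s$ to be *admissible*, meaning that some signaling rule $\pi_s$ satisfies

$$\Big|\sum_{\theta,g}\hat\mu_s(\theta)\pi_{s,\theta}(g)\,q_i(s,\theta,g)-o_i-Y_i(s)\Big|\le20\eta B\qquad(i=A,P), \tag{2}$$

$$\sum_\theta\hat\mu_s(\theta)\pi_{s,\theta}(g)\big[q_A(s,\theta,g)-q_A(s,\theta,a)-\varrho\big]\ge-20\eta B\qquad(a\ne g). \tag{3}$$

These conditions are linear in $\pi_s$. The *mismatch* $E$ and the *score* $J$ of a plan are

$$E=\sum_C\nu(C)\sum_i|p_CY_i-y_{C,i}|,\qquad J=o_P+(1-\gamma)\hat\beta Y_P-\Lambda E.$$

**Lemma 1.** *If a plan exists, one with score within $4kB/\Lambda$ of the maximum can be found deterministically in time $\Lambda^{O(W)}N^{O(1)}$.*

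> **Algorithm 1: Sweep for Markovian signaling**
> 1. Compute $\nu$ and the decomposition of Theorem 3.
> 2. Find a plan by the dynamic program of Lemma 1.
> 3. At each state $s$, return a solution $\pi_s$ of (2) and (3).

**Lemma 2.** *Suppose $\mathrm{OPT}_\varrho>-\infty$. Then Algorithm 1 returns a strategy $\pi$ such that, in the true model and for every response $\rho$,*

$$\tilde R_P(\pi)\ge\mathrm{OPT}_\varrho-\zeta,\qquad\tilde R_A(\pi,\rho)+\varrho D(\rho)\le\tilde R_A(\pi)+\zeta.$$

*Here $D(\rho)$ is the long-run frequency with which $\rho$ disobeys.*

### B. Persuasiveness at every state

Lemma 2 controls incentives only on average. To control them everywhere, define the *gap* of $(s,g)$ as $\max_aQ_A(s,g,a)-Q_A(s,g,g)$. For $\delta\ge0$, obtain $\pi^\delta$ from $\pi$ by replacing each recommendation whose gap exceeds $\delta$ with a maximizing action.

**Lemma 3.** *For every $\pi$ and $\delta\ge0$:*

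1. *the stationary mean of the gap under obedience is $R_A^*(\pi)-\tilde R_A(\pi)$;*
2. *$\pi^\delta$ is $(1+2\tau)\delta$-persuasive;*
3. *$|\tilde R_P(\pi^\delta)-\tilde R_P(\pi)|\le(1+2\tau)p$, where $p$ is the probability of a replacement when the state has the obedient stationary law of either $\pi$ or $\pi^\delta$.*

**Proof of Theorem 1.** For (a), put $\delta=\varepsilon/(2+2\tau)$. Run Algorithm 1 with $\varrho=0$ and $\zeta=\delta^2$, and return $\pi^\delta$. The mean gap is at most $\delta^2$, so $p\le\delta$ by Markov's inequality. By Lemma 3, $\pi^\delta$ is $\varepsilon$-persuasive and falls short of $\mathrm{OPT}$ by at most $\delta^2+(1+2\tau)\delta\le\varepsilon$.

For (b), use $\varrho=\varepsilon$ and $\zeta=\varepsilon^2/(2+2\tau)$, and return $\pi^0$, which is persuasive. The replacements define an optimal response $\rho$ to $\pi$, so Lemma 2 gives $D(\rho)\le\zeta/\varepsilon$. The shortfall from $\mathrm{OPT}_\varepsilon$ is at most $\zeta+(1+2\tau)\zeta/\varepsilon\le\varepsilon$. If no plan exists, then $\mathrm{OPT}_\varepsilon=-\infty$, and we return $\pi^0$ for an arbitrary $\pi$.

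Finally, $\Lambda=(2\tau/\varepsilon)^{O(\tau\log k)}/c$ and $W=O(k\Lambda^4\log\Lambda)$, which gives the running time. ∎

### C. Learning an unknown model

**Corollary 1.** *Fix $k,\tau,c$, and let $\gamma$ be known. Suppose a simulator for an MLR model samples $\beta$, $\mu_s$ and $K_a(s)$, and gives unbiased observations in $[0,1]$ of both rewards. With $\mathrm{poly}(n,|\Theta|,1/\varepsilon,\log(1/\delta))$ samples and time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n,|\Theta|,\log(1/\delta))$, one can find, with probability at least $1-\delta$, a strategy satisfying*

$$\tilde R_P(\pi)\ge\mathrm{OPT}-\varepsilon,\qquad R_A^*(\pi)-\tilde R_A(\pi)\le\varepsilon.$$

*No such learner exists under (A1)–(A5), (B1), (B2) unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Take $O\big(\eta^{-2}(n+|\Theta|+\log(nk|\Theta|/\delta))\big)$ samples of each distribution and each reward. Hoeffding's inequality and a union bound over subsets give an $\eta$-accurate description. Apply Lemma 2 with $\varrho=0$ and $\zeta=\varepsilon$.

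For the converse, simulate the instances of Theorem 2(a), run the learner with a small constant accuracy, and apply Lemma 3 to its output. ∎

## VI. Application: Bayesian Persuasive Driving

The lane model of [1] moves between a low and a high speed range according to

$$K_1=\begin{pmatrix}0.9&0.1\\0.8&0.2\end{pmatrix},\qquad K_2=\begin{pmatrix}0.3&0.7\\0.2&0.8\end{pmatrix}.$$

Both determinants are positive, and the tail difference is $0.6$ in both rows. So (A4′) and (A5) hold.

A finer model lets speed persist. Take

$$K_a(s,t)\propto\exp\big(-(t-f_a(s))^2/2v^2\big),$$

with $v\ge1$ and nondecreasing target speeds $f_a(s)\in[1,n]$. The ratio of a higher row to a lower row is a nondecreasing exponential in $t$, so (A4′) holds. If $|f_a(s)-f_{a'}(s)|\le v$, the rows of different lanes share a constant amount of mass within distance $v$ of $f_a(s)$, so (A5′) holds. With any fixed $\gamma<1$, Theorem 1 then applies for any number of speed levels and any travel rewards.

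## VII. Conclusion

Order structure does remove the complexity barrier for Markovian persuasion of a far-sighted agent. The likelihood ratio order gives an approximation scheme, whereas first-order dominance and supermodularity do not.

The scheme is a complexity result rather than a practical method, since its running time bound is doubly exponential in $\tau$. It remains open whether this dependence can be improved, and whether (A4′) suffices without (A5) or (A5′).

## Appendix

### A. Basic definitions

For distributions $p,q$ on an ordered set, $p\le_sq$ means that every upper tail has at least as much mass under $q$ as under $p$. The MLR order $p\le_rq$ means $p(t')q(t)\le p(t)q(t')$ for all $t<t'$. It implies $p\le_sq$. A function of two variables is supermodular if its increments in one are nondecreasing in the other.

Write $\mathrm{sp}(f)=\max f-\min f$, so that $|pf-qf|\le\mathrm{TV}(p,q)\,\mathrm{sp}(f)$.

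Let $P_x$ have stationary law $d$. By (C), $\mathrm{sp}(P_x^jf)\le2^{-\lfloor j/\tau\rfloor}\mathrm{sp}(f)$. We use three standard facts.

- **(F1)** $dr=d(r+P_xh-h)$ for all functions $r,h$.
- **(F2)** The Poisson equation $\text{const}+h=r+P_xh$ is solvable, and its constant must be $dr$. Every solution equals $\sum_{j\ge0}(P_x^jr-dr)$ up to a constant, so $\mathrm{sp}(h)\le2\tau\,\mathrm{sp}(r)$.
- **(F3)** Every row of $P_x^H$ is within total variation $2^{-\lfloor H/\tau\rfloor}$ of $d$.

### B. Proof of Theorem 3

#### Step 1: MLR distance multiplies odds

Define

$$F(p,t)=\sum_{t'>t}p(t')+\tfrac12p(t),\qquad\Omega(x)=\frac{x}{1-x}\in[0,\infty].$$

The number $F(p,t)$ is the expectation under $p$ of a nondecreasing function with values in $[0,1]$. It is nonincreasing in $t$.

**Lemma 4.** *Let $p\le_rq$, and put $\Delta=\mathrm{TV}(p,q)$, $x=F(p,t)$ and $x'=F(q,t)$. Then $\Delta$ is attained on an upper tail, and*

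$$x'-x\ge\Delta\min\{x,1-x\},\qquad\Omega(x')\ge(1+\Delta)\,\Omega(x).$$

*Proof.* The ratio $q/p$ is nondecreasing on the union of the supports, so $\Delta$ is attained on an upper tail.

Join the points $\big(\sum_{t'\ge j}p(t'),\sum_{t'\ge j}q(t')\big)$ for $j=n+1,\dots,1$. This is the usual ROC curve. It runs from $(0,0)$ to $(1,1)$ with nonincreasing slopes, and $(x,x')$ is the midpoint of one of its segments. Its height above the diagonal is concave and nonnegative, with maximum $\Delta$. The height at $x$ is therefore at least $\Delta\min\{x,1-x\}$.

Since $x(1-x')\le\min\{x,1-x\}$, we obtain $x'(1-x)-x(1-x')=x'-x\ge\Delta\,x(1-x')$. This is the inequality for the odds. ∎

Write $F_a(s,t)=F(K_a(s),t)$, and define $\hat F_a$ likewise from $\hat K_a$. Then $|\hat F_a-F_a|\le\eta$, and $F_a$ is nondecreasing in $s$.

#### Step 2: Cells and cores

Fix an action $a$. Let $s_1=1$, and let $s_{i+1}$ be the least $s>s_i$ with $\mathrm{TV}(\hat K_a(s),\hat K_a(s_i))>3\eta$. The $i$th cell is $[s_i,s_{i+1})$, and the last cell extends to $n$. The triangle inequality gives property 1, and also

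$$\mathrm{TV}(K_a(s_i),K_a(s_{i+1}))>\eta. \tag{4}$$

The *core* of the $i$th cell is the set of $t$ with $2\eta\le\hat F_a(s_i,t)\le1-2\eta$.

The states with $\hat F_a(s_i,t)<2\eta$ form an upper tail. If $t_0$ is its least element, its mass under $\hat K_a(s_i)$ is at most $2\hat F_a(s_i,t_0)<4\eta$. The lower tail is symmetric. Hence $\hat K_a(s_i)$ has mass less than $8\eta$ outside the core.

#### Step 3: One monotone map locates all cores

Under (A5), let $\sigma(t)$ be the least $s$ with $\hat F_k(s,t)\ge1/2$. Under (A5′), let it be the least $s$ with

$$\max_a\hat F_a(s,t)+\min_a\hat F_a(s,t)\ge1.$$

If there is no such $s$, set $\sigma(t)=n$. Since $\hat F_a$ is nonincreasing in $t$, the map $\sigma$ is nondecreasing. Put $m=\lceil\log_{1+\eta}(3/\eta^2)\rceil$.

**Lemma 5.** *If $t$ is in the core of the $i$th $a$-cell, and this cell is not the last, then $\sigma(t)$ lies in one of the $a$-cells numbered $i-m,\dots,i+m+1$.*

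*Proof.* We show that the condition defining $\sigma(t)$ holds at $s_{i+m+1}$ and fails at all $s\le s_{i-m}$. If either index is out of range, nothing is needed on that side. Note that $\eta\le F_a(s_i,t)\le1-\eta$.

*Under (A5).* For $s<s'$ and nondecreasing $f$, summing (A5) over actions and tails gives

$$\big(K_k(s')-K_k(s)\big)f\ge\big(K_a(s')-K_a(s)\big)f. \tag{5}$$

By Lemma 4 and (4), $F_a(s_{i+1},t)-F_a(s_i,t)\ge\eta^2$. By (5), the same holds for $F_k$. Hence

$$\Omega(F_k(s_{i+1},t))\ge\eta^2,\qquad\Omega(F_k(s_i,t))\le\eta^{-2}.$$

The distance in (4) is attained on a tail, so (5) also gives $\mathrm{TV}(K_k(s_j),K_k(s_{j+1}))>\eta$ for every $j$. By Lemma 4, the odds of $F_k(s_j,t)$ grow by a factor of at least $1+\eta$ with each $j$.

It follows that $F_k(s_{i+m+1},t)\ge3/4$, and that $F_k(s,t)\le1/4$ for $s\le s_{i-m}$. Since $\eta\le1/6$, the estimate $\hat F_k$ is on the same side of $1/2$.

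*Under (A5′).* Apply the growth of odds directly to $F_a$. At $s=s_{i+m+1}$ we have $F_a(s,t)>1-\eta$. By (A5′), every $F_{a'}(s,t)$ then exceeds $c-\eta$. The estimated maximum plus minimum therefore exceeds $1+c-4\eta\ge1$.

For $s\le s_{i-m}$ we have $F_a(s,t)<\eta$, so every $F_{a'}(s,t)$ is less than $1-c+\eta$. The estimated maximum plus minimum is then less than $1-c+4\eta\le1$. ∎

Define the *hull* of the $i$th $a$-cell as the union of the $a$-cells $i-m,\dots,i+m+1$. The hull of the last cell is all of $\mathcal S$. Each hull is an interval that contains its cell and the image of its core under $\sigma$. Each state lies in at most $k(2m+3)$ hulls.

#### Step 4: The visiting order

**Lemma 6.** *Let $\sigma:\mathcal S\to\mathcal S$ be nondecreasing and let $L\ge1$ be an integer. There is a partition $D_1,\dots,D_L$ of $\mathcal S$ and, for each $j$, an order of $\mathcal S$ with the following property. For every initial segment $X$ of the order, the set*

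$$\partial X=\{s<n:X\text{ separates }s,\ s+1\}\ \cup\ \{\sigma(t):t\notin D_j,\ X\text{ separates }t,\ \sigma(t)\}$$

*has at most $5L$ elements. Here $X$ separates two states if it contains exactly one of them.*

*Proof.* Every orbit of $\sigma$ is monotone, so it reaches a fixed point. The *depth* of a state is the number of steps this takes. Let $D_j$ contain the states whose depth is congruent to $j$ modulo $L$.

For a fixed point $r$, the sets $\{t:\sigma^i(t)=r\}$ are nested intervals around $r$. So the states that reach $r$, have a given depth and lie on a given side of $r$ form an interval. Call it a *level*, and count $\{r\}$ as a level too. The map $\sigma$ sends each level of positive depth into the adjacent level nearer to $r$.

Form a forest in which the parent of $t$ is $\sigma(t)$, unless $t$ is a fixed point or belongs to $D_j$. Group the levels into *blocks*. For each $r$, the levels of depth less than $j$, on both sides, form one block. On each side, the remaining levels are grouped $L$ at a time. Each block is an interval, has at most $2L-1$ levels, and is a union of trees of height less than $L$.

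Visit the blocks from left to right. Within a block, visit the trees in increasing order of their roots. Traverse each tree in preorder, taking children in increasing order.

Since $\sigma$ is nondecreasing, induction on depth shows that every level is visited in increasing order. Thus $X$ consists of the earlier blocks and an initial segment of each level of the current block. It is a union of at most $2L$ intervals, so the first set in $\partial X$ has at most $4L$ elements.

An element of the second set is a visited parent with an unvisited child. In preorder it must be the last visited state or an ancestor of that state. There are at most $L$ of these. ∎

#### Step 5: Error and width

Apply Lemma 6 with $L=1/\eta$. For an $a$-cell $C$, let $p_C$ be $\hat K_a(s_C)$ restricted to the core of $C$ with $D_j$ removed. By averaging, choose $j$ so that

$$\sum_a\ \sum_{a\text{-cells }C}\nu(C)\,\hat K_a(s_C)(D_j)\le k\eta.$$

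For $s\in C$ we have $\|K_a(s)-\hat K_a(s_C)\|_1\le8\eta$, and restriction to the core costs at most another $8\eta$. This proves property 2.

Suppose the hull of $C$ avoids $\partial X$. Then the hull lies entirely inside $X$ or entirely outside it. Every state $t$ touching $C$ lies on that same side. Indeed, either $t\in C$, or else $t\notin D_j$ and $\sigma(t)$ is in the hull, in which case $X$ does not separate $t$ from $\sigma(t)$.

Now let $X$ be the initial segment ending at $t$. A cell active at this step is either touched by $t$, or touched from both $X$ and its complement. Its hull therefore meets $\partial X\cup\{t,\sigma(t)\}$. There are at most $(5L+2)k(2m+3)$ such cells, which proves property 3. ∎

### C. Proof of Lemma 1

A sum $p_CY_i$ may have many small terms, so deterministic rounding errors could accumulate. We round without bias and then derandomize.

Enumerate the offsets. For each choice, consider a decision process that collects $o_P$ and then visits the states in order. At state $t$ it does the following.

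1. It chooses forecasts for the cells that $t$ is the first to touch.
2. It chooses admissible labels at $t$ and collects $(1-\gamma)\hat\beta(t)Y_P(t)$. If no labels are admissible, it collects $-\infty$. The forecasts needed in (2) and (3) are available, since $t$ touches every $C_a(t)$.
3. For each $C$ and $i$, it adds $p_C(t)Y_i(t)$ to a counter, after rounding this term at random to an adjacent multiple of $\eta^2B$ so as to preserve its mean.
4. For each cell that $t$ is the last to touch, it pays $\Lambda\nu(C)\sum_i|\min\{\text{counter}_{C,i},B\}-y_{C,i}|$.

The future depends only on the forecasts and the counters, capped at $B$, of the active cells. There are $\Lambda^{O(W)}$ such configurations, and $\Lambda^{O(W)}$ decisions and outcomes per step. Backward induction thus solves the process within the stated time.

Let $\xi_{C,i}$ be the accumulated rounding error of a counter, before capping. At state $t$ its increment has mean zero and variance at most $\eta^2B\,p_C(t)Y_i(t)\le(\eta B)^2p_C(t)$. With $U$ the set of unvisited states, put

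$$\Phi=\sum_{C,i}\nu(C)\left[\frac{\xi_{C,i}^2+(\eta B)^2p_C(U)}{2\eta B}+\frac{\eta B}2\right].$$

Under any decisions, $\Phi$ is a supermartingale. Initially $\Phi\le2k\eta B$, because $\sum_C\nu(C)=k$. At the end, $\Phi\ge\sum_{C,i}\nu(C)|\xi_{C,i}|$ by the arithmetic–geometric mean inequality. The true sums lie in $[0,B]$, so capping does not increase their errors. Hence the total payoff differs from the score of the resulting plan by at most $\Lambda\Phi$.

Following a best plan shows that the optimal expected payoff, for the best offsets, is at least $\max J-2kB/\Lambda$.

Now follow the optimal decisions. The quantity

$$\text{payoff so far}+\text{optimal expected future payoff}-\Lambda\Phi$$

does not decrease in expectation. At each step, select a rounding outcome of positive probability for which it does not decrease. There are at most $4^W$ outcomes to examine. The quantity starts at no less than $\max J-4kB/\Lambda$ and ends at no more than the score of the plan obtained. ∎

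### D. Proof of Lemma 2

Replacing $\hat\mu,\hat R$ by the true $\mu,R$ changes the left sides of (2) and (3) by at most $5\eta B$. Put $G_i=o_i+(1-\gamma)\beta Y_i$. Then $|J-(G_P-\Lambda E)|\le\eta B$.

#### Step 1: A plan with high score exists

Let $\pi^\circ$ have margin $\varrho$. Let $h_A,h_P$ solve the Poisson equations for obedience to $\pi^\circ$, normalized by (F2) to lie in $[0,B]$. Since $\varrho\ge0$, obedience is greedy in (1), so $h_A$ also solves (1).

Round the following numbers down to multiples of $\eta B$:

$$o_i=\tilde R_i(\pi^\circ)-(1-\gamma)\beta h_i,\qquad Y_i(s)=h_i(s),\qquad y_{C,i}=K_a(s_C)h_i\quad(C\text{ an }a\text{-cell}).$$

By property 1 of Theorem 3, $|y_{C_a(s),i}-K_a(s)h_i|\le6\eta B$. So in the true model $\pi^\circ$ satisfies (2) with tolerance $8\eta B$ and (3) with tolerance $12\eta B$. These values therefore form a plan.

By property 2, its mismatch is at most $2(17+7)k\eta B=48k\eta B$. Its score is at least $\tilde R_P(\pi^\circ)-3\eta B-48kB/\Lambda$.

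Taking the supremum over $\pi^\circ$, the plan returned by Lemma 1 has $J\ge\mathrm{OPT}_\varrho-55kB/\Lambda$. We also have $\mathrm{OPT}_\varrho\ge0$ and $J+\Lambda E\le2B$. So the returned plan satisfies

$$G_P\ge\mathrm{OPT}_\varrho-56kB/\Lambda,\qquad E\le57kB/\Lambda. \tag{6}$$

#### Step 2: Its forecasts are accurate under every response

Put $e(s)=\max_{a,i}|K_a(s)Y_i-y_{C_a(s),i}|\in[0,B]$. Property 2 and (6) give

$$\nu e\le E+17k\eta B\le74kB/\Lambda.$$

Let $x$ be any stationary choice of actions, with stationary law $d$. In the described model, $\hat P_x\le\sum_a\hat P_a$ entrywise, so the first row of $\hat P_x^H$ is at most $k^H\nu$. This row is within total variation $H\eta$ of the first row of $P_x^H$. By (F3),

$$de\le B2^{-H/\tau}+H\eta B+k^H\nu e\le\zeta/8+O(k^{H+1}B/\Lambda). \tag{7}$$

#### Step 3: Average rewards

In the true model, the returned strategy satisfies (2) and (3) with tolerance $25\eta B$. Let $r_i^\rho$ and $P^\rho$ be the expected one-step reward and the transition matrix under a response $\rho$. Apply (3) to each signal that $\rho$ disobeys, and then apply (2). This gives

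$$(r_A^\rho+P^\rho Y_A-Y_A)(s)\le G_A-\varrho\Pr(\rho(s,g)\ne g\mid s)+e(s)+25(k+1)\eta B.$$

When $\rho$ is obedience, (2) gives for both parties

$$(r_i^\rho+P^\rho Y_i-Y_i)(s)\ge G_i-e(s)-25\eta B.$$

Average each inequality over the corresponding stationary law, using (F1) and (7). For large $C_0$,

$$\tilde R_A(\pi,\rho)+\varrho D(\rho)\le G_A+\zeta/2,\qquad\tilde R_i(\pi)\ge G_i-\zeta/2.$$

Together with (6), these prove the lemma. ∎

### E. Proof of Lemma 3

*Part 1.* Let $r$ and $P$ be the agent's one-step reward and the transition matrix under obedience. By (1), $(r+Ph-h)(s)$ equals $R_A^*(\pi)$ minus the mean gap at $s$. Apply (F1).

*Part 2.* Let $T,T'$ be the Bellman operators on the right side of (1) for $\pi,\pi^\delta$. Let $h,h'$ be the corresponding solutions. Merging signals cannot help the agent, and obeying $\pi^\delta$ loses at most $\delta$ against continuation values $h$. So $-\delta\le T'h-Th\le0$.

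Put $f=h'-h$. Let $P',P''$ be the transition matrices of responses to $\pi^\delta$ that are greedy for $h,h'$ respectively. Then

$$P'f\le T'h'-T'h\le P''f.$$

Mixing the two responses separately at each state gives a stationary $x$ with $T'h'-T'h=P_xf$. Consequently

$$\text{const}+f=(T'h-Th)+P_xf,$$

and (F2) yields $\mathrm{sp}(f)\le2\tau\delta$.

Against $h$, any deviation from a recommendation of $\pi^\delta$ gains at most $\delta$, because this holds for each original signal merged into it. Against $h'$, it gains at most $\delta+2\tau\delta$.

*Part 3.* Apply (F1) to one of the two strategies, with $h$ the principal's Poisson solution for the other. A replacement changes the current reward by at most $1$ and the expected next value of $h$ by at most $2\tau$. ∎

### F. Proof of Theorem 2

We use the following result of Alimonti and Kann [16]. For some $\delta_0>0$, it is NP-hard to find a cut of size at least $1-\delta_0$ times the maximum in a graph of maximum degree three. Let $(V,E)$ be such a graph, with $V=\{1,\dots,|V|\}$ and no isolated vertices. Its maximum cut has at least $|E|/2$ edges.

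The value of the information disclosed at the copies of a vertex will encode its side of the cut.

#### Step 1: States and transitions

A *test* is a pair $(v,0)$ for a vertex $v$, or a pair $(i,j)$ for an edge. Number the tests $e=1,\dots,T$, with the vertex tests first.

The *low* states are, in increasing order: a state $\bot$; the copies $(r,v)\in\{1,\dots,T\}\times V$ in lexicographic order; and a state $\top$. There are $n_0=T|V|+2$ of them. Above them come the *high* states, which are the tests in order.

Let $U_v$ be uniform on the copies of $v$, and let $U_0=\mathbf1_\bot$ be the point mass at $\bot$. For test $e$ with pair $(i,j)$, define

$$N_e=\frac{T-e}{2T}\mathbf1_\bot+\frac e{2T}\mathbf1_\top+\frac{U_i+U_j}4.$$

We claim that $N_e\le_sN_{e+1}$. The first two terms raise every nontrivial tail by $1/(2T)$. The copies are interleaved, so the tails of $U_v$ and $U_{v'}$ differ by at most $1/T$ for $v,v'\in V$. Replacing $U_0$ by some $U_v$ only raises tails, and the reverse replacement never occurs. The last term thus lowers a tail by at most $1/(2T)$, which proves the claim.

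Set $K_a(q)=\mathbf1_\bot$ for every low state $q$ and both actions. For high states, set

$$K_1(e)=(1-\alpha)L_e+\alpha\mathbf1_\bot,\qquad K_2(e)=(1-\alpha)L_e+\alpha N_e.$$

The parameters, including a reward scale $\lambda$, depend on the part of the theorem. In the table, the low states are numbered $q=1,\dots,n_0$.

| Part | $\alpha$ | $L_e$ | $\lambda$ |
|---|---|---|---|
| (a) | $1/2$ | $\mathbf1_\bot$ | $1$ |
| (b) | $1/(4Tn_0^3)$ | $L_e(q)=\frac1{n_0}\big(1+\frac eT\cdot\frac{2q-n_0-1}{2n_0}\big)$ | $1$ |
| (c) | as in (b) | as in (b) | $\alpha$ |

In all three cases, (A5) holds by the claim and (A5′) holds with $c=1/2$. In (a), the claim also gives (A4).

In (b) and (c), every $2\times2$ minor of the matrix $(L_e(q))$ is at least $1/(Tn_0^3)$. Mixing changes a minor by at most $4\alpha$, so it stays nonnegative. Also, $\mathbf1_\bot$ is below every distribution in the MLR order. Hence (A4′) holds.

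#### Step 2: Rewards and restart distribution

Put

$$\kappa=\frac\alpha{16\lambda},\qquad\ell=1+2\kappa,\qquad b=\frac\kappa\ell,\qquad\omega=\frac b4,\qquad b'=\omega\lambda b.$$

Then $b\le1/16$ and $b'\le b/2$. Let $\theta$ be uniform on $\{0,1\}$ in every state. Action 1 pays zero to both parties. Action 2 pays as follows.

| | Agent, $\theta=1$ | Agent, $\theta=0$ | Principal |
|---|---|---|---|
| Low state | $1$ | $-\ell$ | $\omega$ |
| High state | $\lambda$ | $-\lambda\ell$ | $1$ |

When $\lambda=1$, assumptions (A1)–(A3), (B1) and (B2) hold. The map $R_A\mapsto(R_A+2)/3$ puts the rewards in $[0,1]$ and changes the persuasiveness tolerance by a factor of three. We work with the unscaled rewards.

The restart distribution is $\beta=w/Z$, where $Z$ is the sum of the following weights. An edge test has weight $1$, and the test of vertex $v$ has weight $2\deg(v)/b$. Their total is $w_{\rm high}\le5|E|/b$. Define

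$$c_v=\deg(v)\Big[\frac{2(b-b')}b+\frac b2-b'\Big]\in[\deg(v),\,3\deg(v)],$$

$$w_{(r,v)}=\frac{2\ell c_v}{\omega T}-\frac12\sum_ew_eK_1\big(e,(r,v)\big),\qquad w_\bot=w_\top=\frac{120\,\ell\,|E|}\omega.$$

The first term in $w_{(r,v)}$ is at least $8/(bT)$. Since $K_1(e,(r,v))\le2/(T|V|)$ and $|E|\le3|V|/2$, the second is at most $7.5/(bT)$. So all weights are positive, and $Z=O(|E|/b)$.

#### Step 3: What can be recommended at each state

Consider an $\varepsilon$-persuasive strategy, where $0\le\varepsilon\le\lambda/4$. At a given state, let $u_1,u_0$ be the probabilities of recommending action 2 when $\theta=1,0$. Let $x=(u_1+u_0)/2$.

*Low states.* Transitions from a low state $q$ depend on neither $q$ nor the action. Thus $h(q)=z_q/2+\text{const}$, where $z_q/2\in[0,1/2]$ is the agent's best expected one-step reward given the signal. Obedience earns $(u_1-\ell u_0)/2\ge z_q/2-\varepsilon$. Therefore

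$$x_q\le\frac{1+1/\ell}2-\frac{z_q}{2\ell}+\varepsilon. \tag{8}$$

For any $z_q\in[0,1]$, the rule $u_1=1$, $u_0=(1-z_q)/\ell$ is persuasive and gives equality with $\varepsilon=0$.

*High states.* Put $y_e=4(N_ez-z_\bot)\in[-4,4]$. The continuation advantage of action 2 at $e$ is $\alpha y_e/16=\lambda\kappa y_e$. Approximate obedience to that recommendation requires

$$u_1(1+\kappa y_e+\varepsilon/\lambda)\ge u_0(\ell-\kappa y_e-\varepsilon/\lambda).$$

Using $(1+\ell)/2=\ell-\kappa$, we get $x_e\le(1-b)/(1-by_e-\varepsilon/(\lambda\ell))$. The denominator is at least $1/2$, so

$$x_e\le f(y_e)+4\varepsilon/\lambda,\qquad f(y)=\min\Big\{1,\frac{1-b}{1-by}\Big\}. \tag{9}$$

The rule $u_1=1$, $u_0=\min\{1,(1+\kappa y_e)/(\ell-\kappa y_e)\}$ is persuasive and gives equality with $\varepsilon=0$.

#### Step 4: The principal's reward

Let $d$ be the stationary law under obedience. High states are entered only by restarts, so $2Zd(e)=w_e$. In particular, the total mass $d(\text{low})$ does not depend on the strategy. For a low state $q$,

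$$2Zd(q)=w_q+Zd(\text{low})\mathbf1_\bot(q)+\frac12\sum_ew_e\big[K_1(e,q)+\alpha x_e(N_e-\mathbf1_\bot)(q)\big].$$

Write $z_v=U_vz$ for $v\in V$, and set $z_0=0$. Our choice of weights gives

$$\frac\omega{2\ell}\sum_q2Zd(q)z_q\ \ge\ \sum_vc_vz_v+60|E|(z_\bot+z_\top)+b'\sum_ew_ex_ey_e,$$

with equality if $z_\bot=z_\top=0$.

Let $\varphi(y)=f(y)(1-b'y)$, and note that $7/8\le1-b'y\le9/8$ on $[-4,4]$. Combining the last display with (8) and (9),

$$2Z\tilde R_P\le C_1+\sum_ew_e\varphi(y_e)-\sum_vc_vz_v-60|E|(z_\bot+z_\top)+7Z\varepsilon/\lambda, \tag{10}$$

where $C_1$ does not depend on the strategy.

For a test with pair $(i,j)$, we have $|y_e-z_i-z_j|\le4(z_\bot+z_\top)$. The function $\varphi$ is $3b$-Lipschitz on $[-4,4]$, and $12b\,w_{\rm high}\le60|E|$. Hence (10) remains true if we replace each $y_e$ by $z_i+z_j$ and delete the term in $z_\bot+z_\top$.

#### Step 5: Rounding to a cut

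Direct calculation gives

$$\varphi(y)=\begin{cases}1-b+(b-b')y-\dfrac{b(b-b')\,y(1-y)}{1-by},&0\le y\le1,\\[2mm]1-b'y,&1\le y\le2.\end{cases}$$

For a vertex test, where $y\in[0,1]$, this implies

$$\varphi(y)\le1-b+(b-b')y-\tfrac{b^2}2\,y(1-y).$$

For an edge test, where $y\in[0,2]$, it implies

$$\varphi(y)\le1-b+(\tfrac b2-b')y+\tfrac b2(1-|y-1|).$$

Both bounds are equalities at integers. After weighting and summing, their linear terms cancel $\sum_vc_vz_v$ exactly. With $C_2=C_1+(1-b)w_{\rm high}$, we obtain

$$2Z\tilde R_P\le C_2+\frac b2\sum_{\{i,j\}\in E}\big(1-|z_i+z_j-1|\big)-b\sum_v\deg(v)\,z_v(1-z_v)+7Z\varepsilon/\lambda.$$

Round each $z_v$ to the nearer of $0$ and $1$, and let $S$ be the resulting cut. The rounding moves $z_v$ by at most $2z_v(1-z_v)$, so the sum over vertices pays for the change in the sum over edges. Therefore

$$2Z\tilde R_P\le C_2+\frac b2\,\mathrm{cut}(S)+7Z\varepsilon/\lambda. \tag{11}$$

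Conversely, take any cut. Give all copies of $v$ the value $z\in\{0,1\}$ of its side, set $z_\bot=z_\top=0$, and use the rules of Step 3. This strategy is persuasive and gives equality in (11) with $\varepsilon=0$. Hence

$$2Z\cdot\mathrm{OPT}=C_2+\frac b2\,\mathrm{MaxCut}.$$

So an $\varepsilon$-persuasive strategy of value at least $\mathrm{OPT}-\varepsilon'$ yields, in polynomial time, a cut with

$$\mathrm{MaxCut}-\mathrm{cut}(S)=O\Big(\frac{\varepsilon'+\varepsilon/\lambda}{b^2}\,|E|\Big).$$

In (a), $\lambda=1$ and $b=1/34$. In (b), $\lambda=1$ and $1/b$ is polynomial in $n$. In (c), $\varepsilon=0$ and $b=1/18$. In each case, a small enough $\varepsilon_0$ or a large enough $C$ makes the error less than $\delta_0|E|/2$. ∎
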